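\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ent}{\mathcal{E}}

\title{On the Limits of DoS Resiliency of LTI Controllers with a Zero Order Hold: Jamming, Delays, and Unstable Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many successive packet dropouts, and how much variable delay, can be tolerated by the best linear time-invariant controller of any order fed by a zero order hold. Sampling is periodic and delays are shorter than the sampling period. The plant is unstable, stabilizable, and detectable, with no imaginary-axis poles and a nonzero static gain. It is shown that every prescribed number of dropouts can be tolerated if and only if the sampled unstable poles are real and positive and the output map is injective on the unstable subspace. If the unstable poles are real, this injectivity holds, and the rank of the static gain is at least the number of unstable poles, the optimal trade-off curve between jamming and delay is obtained exactly and in closed form. For single-output plants whose unstable poles lie within $45^\circ$ of the real axis, the curve is determined up to an absolute scaling factor whenever at least one dropout is allowed. Finally, the exact curve is given for the batch reactor benchmark.
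\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{W}{hen} a feedback loop is closed over a network, measurements reach the controller late or not at all \cite{hespanha}. Denial-of-Service (DoS) attacks make this worse, since a jammer chooses which packets are lost. For this reason, the resiliency of Networked Control Systems (NCSs) to DoS is usually studied with deterministic, worst-case models \cite{depersis,dolk}.

In the literature, most contributions certify that a given controller tolerates a given amount of disruption; see, e.g., \cite{nesic,heemels}. Merco et al. \cite{merco} consider a linear time-invariant (LTI) controller fed by a Zero Order Hold (ZOH). They use matrix inequalities to approximate the trade-off curve between the maximum allowable number of successive dropouts $\Delta$ and the maximum allowable delay $T_{mad}$. Sufficient conditions for controller design under sporadic measurements are given in \cite{merco2}. When conditions of this kind fail, one cannot tell whether the cause is the Lyapunov function, the controller, or the plant. Feng and Tesi \cite{feng} and Mirkin \cite{mirkin} tolerate long gaps between measurements by resetting a predictor at each reception, which requires a different architecture.

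Limits that hold for all controllers are known for related problems. Middleton and Miller \cite{middleton} bound the constant delay that LTI control can tolerate. The works closest to ours concern clock offsets. For first-order plants, Wakaiki et al. \cite{wakaiki} find the largest range of constant offsets allowed by an LTI controller, and Okano et al. \cite{okano} find a tight bound on time-varying offsets. Loss of observability bounds the sampling intervals of oscillatory plants \cite{karafyllis}. The unstable poles also determine the data rate needed under quantization \cite{nair} and the tolerable probability of random losses \cite{elia}. However, to the best of our knowledge, the optimal trade-off between $\Delta$ and $T_{mad}$ is not known, nor is it known for which plants $\Delta$ is limited at all.

In this paper, we keep the architecture of \cite{merco}, with sampling period $T_s$ and $T_{mad}<T_s$, and we optimize over all LTI controllers of all orders. The plant is unstable, stabilizable, and detectable, and it has no imaginary-axis poles and a nonzero static gain. Let $p_1,\dots,p_\nu$ be its unstable poles, ordered by decreasing real part, and set $p=\re p_1$ and $T_\Delta=(\Delta+1)T_s$. We prove three results.

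First, every value of $\Delta$ can be tolerated by some controller if and only if all $e^{p_iT_s}$ are real and positive and the output map is injective on the unstable subspace (Theorem~\ref{th:dich}). Thus two unstable poles measured through one output always limit $\Delta$, even without delay.

Second, suppose that the unstable poles are real, that this injectivity holds, and that the static gain has rank at least $\nu$. All three conditions are automatic if $\nu=1$. Then a stabilizing controller exists if and only if
$$
\big(e^{pT_\Delta}-1\big)\big(e^{pT_{mad}}-1\big)<2
$$
(Theorem~\ref{th:exact}). Open right half-plane zeros play no role.

Third, consider a single-output plant with $|\im p_i|\le\re p_i$ for all $i$, and let $\Delta\ge1$. Up to scaling both axes by an absolute constant, the optimal curve is
$$
e^{pT_\Delta}\Big(pT_{mad}+T_\Delta\sum_{i\ge2}\re p_i\Big)=1
$$
(Theorem~\ref{th:law}). The second term is a data-rate type constraint on all unstable poles but one, and it arises although nothing is quantized.

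Section II introduces the model and the problem. Section III gives the necessary conditions, the controller construction, and the first result. Section IV derives the trade-off curves. Section V treats the batch reactor, and Section VI concludes the paper.

\subsubsection*{\textbf{Notation}}
We write $\mathbb{N}_0=\{0,1,\dots\}$ and $\Theta_\Delta=\{1,\dots,\Delta+1\}$. The symbol $\I$ is the identity, $(x,y)$ stacks $x$ above $y$, and $\conv$ is the convex hull. Unless stated otherwise, $|\cdot|$ is the Euclidean norm or the induced norm, and $\|\cdot\|_2$ is the $\ell_2$ or $\mathcal{L}_2$ norm. For $\delta>0$, $\|f\|_\delta=\int_0^\infty e^{\delta t}|f(t)|dt$. The letter $c$ denotes positive constants that do not depend on the initial state or on the behavior of the network.

\section{Problem Statement}
\subsection{Description}
As in \cite{merco}, the plant and the controller are
\begin{align}
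\mathcal{P}:\quad &\dot x_p=A_px_p+B_pu, & y&=C_px_p \label{eq:plant}\\
\mathcal{K}:\quad &\dot x_c=A_cx_c+B_c\hat y, & u&=C_cx_c+D_c\hat y \label{eq:ctrl}
\end{align}
where all matrices are real, $y\in\mathbb{R}^{n_y}$, and $\hat y$ is the state of the ZOH. The output is sampled with period $T_s$, and the jammer destroys at most $\Delta$ packets in a row. Let $0=t_0<t_1<\cdots$ be the sampling instants of the packets that get through, and let $\tau_k$ be their delays. A \emph{schedule} is any sequence of pairs
$$
h_k\coloneqq t_{k+1}-t_k\in T_s\Theta_\Delta,\qquad \tau_k\in[0,T_{mad}]
$$
where $0\le T_{mad}<T_s$. The signal $\hat y$ is left-continuous and piecewise constant, and it is set to $y(t_k)$ at time $s_k\coloneqq t_k+\tau_k$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The pair $(A_p,B_p)$ is stabilizable and $(C_p,A_p)$ is detectable. The matrix $A_p$ is not Hurwitz and has no eigenvalue on the imaginary axis. The static gain $P_0\coloneqq-C_pA_p^{-1}B_p$ is not the zero matrix.
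\end{assumption}

We use coordinates in which $A_p=\diag(A_u,A_s)$ and $C_p=[C_u\;\,C_s]$, with $-A_u$ and $A_s$ Hurwitz. The eigenvalues of $A_u$, counted with multiplicity and ordered by decreasing real part, are $p_1,\dots,p_\nu$. We set $\lambda_i=e^{p_iT_s}$ and
$$
p=\re p_1,\qquad \Ent=\sum_{i\ge2}\re p_i,\qquad \Omega=\max_i|\im p_i|.
$$

\subsection{Problem Statement}
Let $\xi\coloneqq(x_p,x_c,\hat y)$.

\begin{definition}
The \emph{achievable region} $\Reg$ is the set of pairs $(\Delta,T_{mad})\in\mathbb{N}_0\times[0,T_s)$ for which there exist a controller \eqref{eq:ctrl}, of any finite order, and $c,\delta>0$ such that $|\xi(t)|\le ce^{-\delta t}|\xi(0)|$ for all $t\ge0$, all initial states, and all schedules.
\end{definition}

\begin{problem}
Given $\mathcal{P}$ and $T_s$, determine $\Reg$.
\end{problem}

\begin{remark}
The controller may depend on $(\Delta,T_{mad})$, and decreasing either parameter preserves membership in $\Reg$. If a disturbance is added to \eqref{eq:plant}, then by superposition the exponential bound gives input-to-state stability and a finite $\mathcal{L}_2$ gain. We do not prescribe the value of that gain.
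\end{remark}

\subsection{Hybrid Modeling}
Define $H\coloneqq[C_p\;\;0\;\;{-\I}]$, $J\coloneqq(0,0,-\I)$, and
$$
F\coloneqq\begin{bmatrix}A_p&B_pC_c&B_pD_c\\0&A_c&B_c\\0&0&0\end{bmatrix}
$$
so that $HJ=\I$. Let $v_k\coloneqq H\xi(t_k)=y(t_k)-\hat y(t_k)$. Since $\hat y$ is constant on $[t_k,s_k]$, the closed loop flows according to $\dot\xi=F\xi$ and jumps according to $\xi(s_k^+)=\xi(s_k)-Jv_k$. Therefore
\begin{equation}\label{eq:loop}
\xi(t_{k+1})=e^{Fh_k}\big(\I-e^{-F\tau_k}JH\big)\xi(t_k).
\end{equation}

A compact set of matrices, or the recursion it generates, is called \emph{stable} if all products of length $k$ are bounded by $c\rho^k$ for some $\rho<1$. Since $|\xi(t)|\le c|\xi(t_k)|$ on $[t_k,t_{k+1}]$, a pair lies in $\Reg$ exactly when \eqref{eq:loop} is stable for some controller. We use two standard facts \cite[Ch.~1]{jungers}. A compact set is stable if and only if there is a vector norm in which all its members have induced norm at most some $\rho<1$; we call it a \emph{contraction norm}. A compact set of block triangular matrices is stable if and only if each set of diagonal blocks is stable.

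\section{Main Results}
\subsection{Necessary Conditions}
The matrix $\Pi\coloneqq\I-JH$ is a projection onto $\ker H$. Let $E_m$ be the restriction of $\Pi e^{FmT_s}$ to $\ker H$. A product of the maps $E_m$ is $\Pi$ times a product of matrices from \eqref{eq:loop} with zero delays. Hence, if \eqref{eq:loop} is stable, so is $\{E_m\colon m\in\Theta_\Delta\}$.

\begin{lemma}\label{lem:nec}
Let $(\Delta,T_{mad})\in\Reg$. Then:
\begin{enumerate}[($i$)]
\item if $C_uw=0$ and $w=\sum_{m\in\Theta_\Delta}c_me^{A_umT_s}w$ with $\sum|c_m|\le1$, then $w=0$;
\item $1\notin\conv\{\lambda_i^m\colon m\in\Theta_\Delta\}$ for every $i$;
\item $(e^{p_iT_\Delta}-1)(e^{p_iT_{mad}}-1)<2$ for every real $p_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a stabilizing controller. Suppose that a complex vector $w$ satisfies
\begin{equation}\label{eq:relation}
Hw=0,\quad w=\sum_{m\in\Theta_\Delta}c_me^{FmT_s}w,\quad\sum|c_m|\le1.
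\end{equation}
Applying $\Pi$ gives $w=\sum c_mE_mw$, and taking a contraction norm gives $w=0$. The subspace $x_c=0$, $\hat y=0$ is invariant under $F$, which acts on it as $A_p$. This proves ($i$).

The last block row of $F$ vanishes, so $\dim\ker F\ge n_y$. Every vector of $\ker F\cap\ker H$ satisfies \eqref{eq:relation} and is therefore zero. Thus $H$ maps $\ker F$ onto $\mathbb{C}^{n_y}$. Let $x$ be an eigenvector of $F$ for $p_i$, and pick $x^0\in\ker F$ with $Hx^0=Hx$. If $1=\sum c_m\lambda_i^m$ were a convex combination, the nonzero vector $x-x^0$ would satisfy \eqref{eq:relation}. This proves ($ii$).

For ($iii$) we use the usual argument for an uncertain scalar gain; cf. \cite{okano,ranade}. Let $\ell$ be a real left eigenvector of $F$ for $p_i$. Set $z_k=\ell\xi(t_k)$, $b_k=\ell Jv_k$, and $g=e^{p_iT_{mad}}$. With $h_k=T_\Delta$, \eqref{eq:loop} yields $z_{k+1}=e^{p_iT_\Delta}(z_k-e^{-p_i\tau_k}b_k)$, and $b_k$ does not depend on $\tau_k$. Since
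$$
g(z_k-b_k/g)-(z_k-b_k)=(g-1)z_k,
$$
one of the choices $\tau_k\in\{0,T_{mad}\}$ gives $|z_{k+1}|\ge e^{p_iT_\Delta}\frac{g-1}{g+1}|z_k|$. This factor must be smaller than one, which is ($iii$).
\end{proof}

The next bound does not depend on the number of poles. Its proof averages the closed loop over a random jammer and then applies Jensen's formula, in the spirit of the mean-square limits in \cite{elia}.

\begin{lemma}\label{lem:entropy}
Let $n_y=1$, $\Delta\ge1$, and $(\Delta,0)\in\Reg$. Then, with $h=\lfloor(\Delta+1)/2\rfloor T_s$,
\begin{equation}\label{eq:entropy}
e^{2\Ent h}\le1+60\,e^{-ph}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a stabilizing controller. Let $A=e^{Fh}$, and let $\varrho\ge e^{ph}$ be its spectral radius. Split the state space into the span of $J$ and $\ker H$, and write
$$
AJ=aJ+q,\qquad Aw=(rw)J+Dw\quad\forall w\in\ker H
$$
where $a$ is a scalar, $q\in\ker H$, and $r$ is a linear functional. Then $D=E_{h/T_s}$ and $E\coloneqq E_{2h/T_s}=D^2+qr$, so the set $\{D,E\}$ is stable.

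\emph{Step 1: $|a|\le\varrho+3$.} The map $qrD^k=ED^k-D^{k+2}$ has rank at most one, and its norm is at most $2$ in a contraction norm. Hence its trace satisfies $|rD^kq|\le2$. For $|z|>1$,
$$
\frac{\det(z\I-A)}{\det(z\I-D)}=z-a-\sum_{k\ge0}(rD^kq)z^{-k-1}.
$$
If $|a|>4$, the series has modulus less than one on the circle $|z-a|=1$. By Rouch\'e's theorem, $A$ then has an eigenvalue inside that circle. Thus $|a|\le\max\{4,\varrho+1\}\le\varrho+3$.

\emph{Step 2: the averaged loop.} Let $\theta=1/(\varrho+3)\le1/4$. Let $M_1,M_2,\dots$ be independent, each equal to $E$ with probability $\theta$ and to $D$ otherwise. The quadratic form $\sum_{k\ge0}\mathbb{E}|M_k\cdots M_1w|^2$ is finite and positive definite on $\ker H$. For the rest of the proof we give $\ker H$ the associated norm, so that
\begin{equation}\label{eq:ms}
(1-\theta)|Dw|^2+\theta|Ew|^2\le|w|^2.
\end{equation}
In particular, $|D|\le2/\sqrt3$ and $|q||r|=|E-D^2|\le\theta^{-1/2}+4/3$. Set $w_{-1}=0$, $w_0=q$, and, for $n\ge1$,
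$$
w_n=(1-\theta)Dw_{n-1}+\theta Ew_{n-2},\quad d_n=Ew_{n-2}-Dw_{n-1}.
$$
A contraction norm shows that $w_n$ decays exponentially. Moreover,
$$
|w_n|^2=(1-\theta)|Dw_{n-1}|^2+\theta|Ew_{n-2}|^2-\theta(1-\theta)|d_n|^2.
$$
Summing over $n\ge1$ and using \eqref{eq:ms} gives $\theta(1-\theta)\|d\|_2^2\le|q|^2$, so $\|d\|_2\le2|q|/\sqrt{3\theta}$. From $w_n=Dw_{n-1}+\theta d_n$ one gets $q\,rw_{n-1}=d_{n+1}+\theta Dd_n$ for $n\ge1$. Combining these bounds yields
\begin{equation}\label{eq:l2}
\|rw\|_2\le\frac{3}{2\sqrt\theta},\qquad\theta^2\|rd\|_2\le\frac{1}{4\sqrt\theta}.
\end{equation}
If $q=0$, both sequences vanish and \eqref{eq:l2} is trivial.

\emph{Step 3: a function that vanishes at the unstable modes.} Let $x_{-1}=J$ and $x_n=w_n+\theta Aw_{n-1}$ for $n\ge0$. Then $Ax_{-1}-x_0=aJ$, and for $n\ge1$,
$$
Ax_{n-1}-x_n=(1-\theta)Aw_{n-1}+\theta A^2w_{n-2}-w_n.
$$
The component of this vector in $\ker H$ is zero. Hence $Ax_{n-1}-x_n=f_nJ$, where $f_0=a$, $f_1=(1-\theta)rw_0$, and, for $n\ge2$,
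\begin{align*}
f_n&=(1-\theta)rw_{n-1}+\theta(a\,rw_{n-2}+rDw_{n-2})\\
&=rw_{n-1}+\theta a\,rw_{n-2}-\theta^2rd_{n-1}.
\end{align*}
Let $f(\zeta)=1-\sum_{n\ge0}f_n\zeta^{n+1}$. By \eqref{eq:l2} and $\theta|a|\le1$, the sum of the squares of its coefficients is at most
$$
1+(\varrho+3)^2+(13/4)^2(\varrho+3)\le\varrho^2+60\varrho.
$$
By construction, $f(\zeta)(\I-\zeta A)^{-1}J=\sum_{n\ge-1}x_n\zeta^{n+1}$, which is analytic on a neighborhood of the closed unit disk. The single-input pair $(A,J)$ is stabilizable, because the eigenvalues of $A-JHA$ are zero and those of $D$. So, if $z$ is an eigenvalue of $A$ with $|z|>1$ and algebraic multiplicity $m$, then $(\I-\zeta A)^{-1}J$ has a pole of order $m$ at $1/z$. Hence $f$ has a zero of order at least $m$ there.

Since $f(0)=1$, Jensen's formula and concavity of the logarithm give $\prod|z|^2\le\varrho^2+60\varrho$, where the product runs over all these eigenvalues. They include $e^{p_1h},\dots,e^{p_\nu h}$. Removing one eigenvalue of modulus $\varrho$ leaves $e^{2\Ent h}\le1+60/\varrho$, which implies \eqref{eq:entropy}.
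\end{proof}

\subsection{Construction of the Controller}
Given real gains $L$ and $G$, consider the \emph{reference loop}
\begin{equation}\label{eq:ref}
\begin{aligned}
z_{k+1}&=e^{A_uh_k}\big(z_k-e^{-A_u\tau_k}Lv_k\big)\\
\eta_{k+1}&=\eta_k-Gv_k,\qquad v_k=C_uz_k+\eta_k.
\end{aligned}
\end{equation}
This is \eqref{eq:loop} with $F$, $J$, and $H$ replaced by $\bar A=\diag(A_u,0)$, $(L,G)$, and $\bar C=[C_u\;\,\I]$. Without delay, it is the error system of a jump observer as in \cite{ferrante}. The state $\eta\in\mathbb{R}^{n_y}$ accounts for the integrators in the ZOH.

We show that a controller \eqref{eq:ctrl} can imitate this loop. The idea of shaping the input between samples comes from generalized holds \cite{kabamba}. Here the shaping has to be done by the step response of a time-invariant controller.

\begin{lemma}\label{lem:real}
Suppose that \eqref{eq:ref} is stable for the schedules allowed by $(\Delta,T_{mad})$, and that either (a) $\rank P_0=n_y$, or (b) $T_{mad}=0$ and $C_u=\I$. Then $(\Delta,T_{mad})\in\Reg$.
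\end{lemma}

\begin{proof}
The matrix $G$ is invertible, since $\ell G=0$ would make $\ell\eta_k$ constant.

\emph{Step 1: reduction to a convolution law.} Consider
\begin{equation}\label{eq:conv}
u(t)=D_0\hat y(t)+\sum_{s_k<t}N(t-s_k)v_k+d(t)
\end{equation}
where $v_k=y(t_k)-\hat y(t_k)$ and $d$ is a disturbance. We claim that it is enough to find $D_0$, $N$, and $\delta>0$ such that $\|N\|_\delta<\infty$ and, for all $n$, all $d$, and all schedules,
\begin{multline}\label{eq:iss}
\sum_{k\le n}e^{\delta t_k}|(x_p,\hat y)(t_k)|\\
\le c\,|(x_p,\hat y)(0)|+c\int_0^{t_n}e^{\delta t}|d(t)|dt.
\end{multline}
Indeed, finite sums $\tilde N(t)=\sum_{j\ge2}N_je^{-j\delta t}$ are dense for $\|\cdot\|_\delta$. This follows from the substitution $x=e^{-\delta t}$ and the density of polynomials in $\mathcal{L}_1(0,1)$. Write $\tilde N(t)=C_ce^{A_ct}J_c$, with $A_c$ diagonal and its entries at most $-2\delta$, and set $B_c=A_cJ_c$ and $D_c=D_0+C_cJ_c$.

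In \eqref{eq:ctrl}, the variable $\zeta=x_c+J_c\hat y$ then flows according to $\dot\zeta=A_c\zeta$ and jumps by $J_cv_k$, and $u=C_c\zeta+D_0\hat y$. Thus \eqref{eq:conv} holds with
$$
d(t)=C_ce^{A_ct}\zeta(0)+\sum_{s_k<t}(\tilde N-N)(t-s_k)v_k.
$$
If $\|\tilde N-N\|_\delta$ is small, the contribution of this sum to \eqref{eq:iss} is at most half of the left-hand side. Hence $\sum_ke^{\delta t_k}|(x_p,\hat y)(t_k)|\le c|\xi(0)|$. It follows that $|\zeta(t)|\le ce^{-\delta t}|\xi(0)|$ as well, which proves the claim.

\emph{Step 2: case (a).} For any $D_0$, define
$$
X=-A_p^{-1}B_pD_0,\quad G_0=\I-P_0D_0,\quad L_p=(L,0)
$$
and $Y_0=L_p-X$. The variable $\tilde x=x_p-X\hat y$ flows according to $\dot{\tilde x}=A_p\tilde x+B_p(u-D_0\hat y)$ and jumps by $(Y_0-L_p)v_k$. Also, $y-\hat y=C_p\tilde x-G_0\hat y$. The reachable subspace of $(A_p,B_p)$ contains the unstable subspace and the columns of $X$, so it contains those of $Y_0$.

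In case (a), choose $D_0$ such that $G_0=G$. Let $N$ steer $\dot Y=A_pY+B_pN$ from $Y_0$ to zero in time $T_s-T_{mad}$ and vanish afterwards. Then
\begin{equation}\label{eq:xt}
\tilde x(t_{k+1})=e^{A_ph_k}\big(\tilde x(t_k)-e^{-A_p\tau_k}L_pv_k\big)+d_k
\end{equation}
with $|d_k|\le c\int_{t_k}^{t_{k+1}}|d|\,dt$. The stable component of $\tilde x$ is driven by $d_k$ alone. The unstable component and $\eta=-G\hat y$ obey \eqref{eq:ref}, with additive inputs that are linear in $d_k$ and in the stable component. Stability of \eqref{eq:ref} gives \eqref{eq:iss} for small $\delta$.

\emph{Step 3: case (b).} Now $G_0=G$ may be out of reach, and we join the two matrices by a slow filter. If $D_0$ has rank at most one, then $\det G_0=1-\operatorname{tr}(P_0D_0)$. Since $P_0\ne0$, we can arrange that $\det(GG_0^{-1})>0$. The real matrices with positive determinant form a connected group, so $GG_0^{-1}=M_1\cdots M_l$ with all $|M_j-\I|<1$. For $\epsilon\in(0,1)$, define
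$$
\psi(\mathsf z)=\frac{\epsilon}{\mathsf z-1+\epsilon},\qquad U(\mathsf z)=\prod_{j=1}^l\big(\I+\psi(\mathsf z)(M_j-\I)\big).
$$
On $|\mathsf z|\ge1$ one has $|\psi|\le1$, so $U$ is invertible there. Since $U(1)^{-1}G=G_0$, the expansion
$$
\frac{G_0-U(\mathsf z)^{-1}G}{\mathsf z-1}=\sum_{i\ge1}Z_i\mathsf z^{-i}
$$
has exponentially decaying coefficients. Put $Y_i=(Z_i,0)$ for $i\ge1$. On each interval $[iT_s,(i+1)T_s]$, $i\ge0$, let $N$ be the minimum-energy input that steers $Y$ from $Y_i$ to $Y_{i+1}$. Then $N$ decays exponentially.

Let $\mathsf v(n)=v_k$ if $nT_s=t_k$, and $\mathsf v(n)=0$ otherwise. Define
\begin{align*}
x'(n)&=\tilde x(nT_s)-\textstyle\sum_{j<n}Y_{n-j}\mathsf v(j)\\
\eta(n)&=-G_0\hat y(nT_s)+\textstyle\sum_{j<n}Z_{n-j}\mathsf v(j).
\end{align*}
Then $x'$ obeys \eqref{eq:xt}, and $y-\hat y=C_px'+\eta$ at the sampling instants. The sequence $\eta(n+1)-\eta(n)$ is the response of the filter $-U^{-1}G$ to $\mathsf v$. Let $(U_i)_{i\ge0}$ be the impulse response of $U-\I$, so that $U_0=0$. Applying $U$ and summing by parts gives
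\begin{align*}
\eta(n+1)&=\eta(n)-G\mathsf v(n)+\omega(n)\\
\omega(n)&=U_{n+1}\eta(0)-\textstyle\sum_{i=0}^n(U_{i+1}-U_i)\eta(n-i).
\end{align*}
This is the system of Step 2 with the extra input $\omega$. Consider its gain from $(\omega,d)$ and the initial state to $(x',\eta)$, in $\ell_1$ and $\mathcal{L}_1$ with weight $e^{\delta t}$. This gain is at most some $c_0$, uniformly over schedules, finite horizons, $\epsilon$, and all small $\delta$.

Next, $U-\I$ is a fixed polynomial in $\psi$ with no constant term. The impulse response of $\psi$ has $\ell_1$ norm one, and $(\mathsf z-1)\psi=\epsilon(1-\psi)$. Hence $\sum_i|U_{i+1}-U_i|=O(\epsilon)$. Choose first $\epsilon$ and then $\delta$ so small that $c_0\sum_ie^{\delta iT_s}|U_{i+1}-U_i|<1/2$ and that $U_i$, $Y_i$, and $N$ have finite weighted norms. The feedback through $\omega$ then has gain below $1/2$, so the weighted norms of $x'$ and $\eta$ are bounded by the right-hand side of \eqref{eq:iss}. The same follows in turn for $\mathsf v$, for $\hat y$ (as $G_0$ is invertible), and for $x_p$. This proves \eqref{eq:iss}.
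\end{proof}

\begin{remark}\label{rem:R}
If $\ker C_u=\{0\}$, a generic $R\in\mathbb{R}^{\nu\times n_y}$ makes $RC_u$ invertible and gives $\rank RP_0=\min\{\nu,\rank P_0\}$. Normalize it so that $RC_u=\I$. The plant with output $Ry$ satisfies Assumption~\ref{ass}. A controller for it, fed by $R\hat y$, also stabilizes the original loop, because after $s_0$ the signal $\hat y$ is a recent value of $C_px_p$. In this case we may therefore take $C_u=\I$ when constructing controllers.
\end{remark}

\subsection{Plants with Unlimited Resiliency}

\begin{theorem}\label{th:dich}
Let Assumption~\ref{ass} hold. Then:
\begin{enumerate}[($i$)]
\item If $\ker C_u=\{0\}$, then $(\Delta,0)\in\Reg$ if and only if $1\notin\conv\{\lambda_i^m\colon m\in\Theta_\Delta\}$ for every $i$.
\item If $\ker C_u=\{0\}$ and all $\lambda_i$ are real and positive, then for every $\Delta$ there exists $T_{mad}>0$ with $(\Delta,T_{mad})\in\Reg$. For every other plant, $\Delta$ is bounded on $\Reg$.
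\end{enumerate}
\end{theorem}

\begin{proof}
Necessity in ($i$) is Lemma~\ref{lem:nec}($ii$). For sufficiency, take $C_u=\I$. By separation, there are $\gamma_i\in\mathbb{C}$ with $\re(\gamma_i(\lambda_i^m-1))<0$ for all $m\in\Theta_\Delta$. Scaling them down gives $|1+\gamma_i(\lambda_i^m-1)|<1$. We may take them equal for equal poles and conjugate for conjugate poles. Let $G$ be the real matrix that acts as $\gamma_i$ on the generalized eigenspace of $p_i$, and let $L=\I-G$. Then $z_k-Lv_k=-\eta_{k+1}$, and \eqref{eq:ref} with zero delays gives
$$
z_{k+1}=-e^{A_uh_k}\eta_{k+1},\quad\eta_{k+2}=\big(\I+G(e^{A_uh_k}-\I)\big)\eta_{k+1}.
$$
In a Jordan basis of $A_u$, the last matrices are triangular with diagonal entries $1+\gamma_i(\lambda_i^m-1)$. So \eqref{eq:ref} is stable, and Lemma~\ref{lem:real}(b) applies.

If all $\lambda_i$ are real and positive, they exceed one, and the condition in ($i$) holds for every $\Delta$. By continuity, a contraction norm for \eqref{eq:loop} with $T_{mad}=0$ is also one for small $T_{mad}>0$. This proves the first part of ($ii$).

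Suppose now that $\ker C_u\neq\{0\}$, and choose $m$ with $\prod_i(1+|\lambda_i|^{-m})\le2$. By the Cayley--Hamilton theorem, $\prod_i(\I-\lambda_i^{-m}e^{A_umT_s})=0$. Expanding gives $\I=\sum_{j=1}^\nu c_je^{A_ujmT_s}$ with $\sum|c_j|\le1$. By Lemma~\ref{lem:nec}($i$), $\Delta+1<\nu m$ on $\Reg$.

Finally, if some $\lambda_i<0$, then $\lambda_i<1<\lambda_i^2$. If some $\lambda_i$ is not real, then $\sup_m\re(\gamma\lambda_i^m)=\infty$ for every $\gamma\neq0$, so the convex hull of its powers is $\mathbb{C}$. In both cases $1$ is a convex combination of finitely many powers of $\lambda_i$, and Lemma~\ref{lem:nec}($ii$) bounds $\Delta$.
\end{proof}

\section{Trade-off Curves}
\subsection{The Exact Curve for Real Unstable Poles}
To attain the bound of Lemma~\ref{lem:nec}($iii$), one has to stabilize the integrators of the ZOH while the unstable modes are arbitrarily close to their limit. The inequality $T_{mad}<T_s$ is what allows this in the proof below.

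\begin{theorem}\label{th:exact}
Let Assumption~\ref{ass} hold. Suppose that $p_1,\dots,p_\nu$ are real, $\ker C_u=\{0\}$, and $\rank P_0\ge\nu$. Then a pair $(\Delta,T_{mad})\in\mathbb{N}_0\times[0,T_s)$ lies in $\Reg$ if and only if
\begin{equation}\label{eq:exact}
\big(e^{pT_\Delta}-1\big)\big(e^{pT_{mad}}-1\big)<2.
\end{equation}
In particular, this holds for every plant that satisfies Assumption~\ref{ass} and has $\nu=1$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:nec}($iii$). For sufficiency we may assume $T_{mad}>0$, since \eqref{eq:exact} is strict. By Remark~\ref{rem:R}, we may take $C_u=\I$ and $\rank P_0=n_y$. In view of Lemma~\ref{lem:real}(a), it remains to stabilize \eqref{eq:ref}. Select
$$
L=2\big(\I+e^{-A_uT_{mad}}\big)^{-1},\qquad G=-\epsilon\I
$$
with $\epsilon>0$. After triangularizing $A_u$, it is enough to treat the case $A_u=p_i$, and \eqref{eq:exact} also holds with $p_i$ in place of $p$.

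Let $\alpha=(e^{p_iT_{mad}}-1)/2$ and $b=e^{p_ih_k}-1$. From $T_{mad}<T_s$ and \eqref{eq:exact} one has
\begin{equation}\label{eq:range}
\alpha\le b<1/\alpha.
\end{equation}
Use the coordinates $v_k$ and $\zeta_k=\eta_k+\epsilon v_k$, and denote the next values by a superscript $+$. Then \eqref{eq:ref} reads
$$
v^+=\kappa v-b\zeta,\qquad\zeta^+=\zeta+\epsilon v^+
$$
where $\kappa=(1+b)(1+\epsilon-Le^{-p_i\tau_k})$. Consider the Lyapunov function $V=\zeta^2+\epsilon\alpha v^2$. Substituting $\zeta=(\kappa v-v^+)/b$ gives
$$
\frac b\epsilon(V^+-V)=-\alpha bv^2+2\kappa vv^+-(2-\alpha b-\epsilon b)(v^+)^2.
$$
The pair $(v,v^+)$ is an invertible linear function of $(v,\zeta)$. Hence $V^+-V$ is negative definite provided that
\begin{equation}\label{eq:disc}
\kappa^2<\alpha b\,(2-\alpha b-\epsilon b).
\end{equation}
For $\tau\in[0,T_{mad}]$ one has $|1-Le^{-p_i\tau}|\le\alpha/(1+\alpha)$. Moreover, by \eqref{eq:range},
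$$
b(1+\alpha)^2-\alpha(1+b)^2=(b-\alpha)(1-\alpha b)\ge0.
$$
So, at $\epsilon=0$,
$$
\kappa^2\le\frac{\alpha^2(1+b)^2}{(1+\alpha)^2}\le\alpha b<\alpha b\,(2-\alpha b).
$$
The pair $(h_k,\tau_k)$ ranges over a compact set. Therefore \eqref{eq:disc} holds uniformly for all small $\epsilon>0$, and $V$ decreases by a uniform factor at each step. This concludes the proof.
\end{proof}

\subsection{Single-Output Plants}
With one output and $\nu\ge2$, Theorem~\ref{th:dich} shows that $\Delta$ is bounded. The result given next locates the whole curve. Define
$$
\Xi(T_1,T_2)\coloneqq e^{pT_1}\big(pT_2+(\Ent+\Omega)T_1\big).
$$

\begin{theorem}\label{th:law}
Let Assumption~\ref{ass} hold, let $n_y=1$, and let $T_{mad}<T_s$. Then:
\begin{enumerate}[($i$)]
\item If $\Xi(T_\Delta,T_{mad})\le1/10$, then $(\Delta,T_{mad})\in\Reg$.
\item If $(\Delta,T_{mad})\in\Reg$, $\Delta\ge1$, and $|\im p_i|\le\re p_i$ for all $i$, then $\Xi(T_\Delta/3,T_{mad}/3)\le90$.
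\end{enumerate}
\end{theorem}

\begin{proof}
We begin with ($ii$). In Lemma~\ref{lem:entropy} one has $h\ge T_\Delta/3$, and \eqref{eq:entropy} gives $\Ent he^{ph}\le30$. Every conjugate pair contains a pole with index $i\ge2$, so $\Omega\le\Ent$. Hence the second term of $\Xi(T_\Delta/3,T_{mad}/3)$ is at most $60$. If $p_1$ is not real, then $p\le\Ent$, and the first term is at most $30$. If $p_1$ is real, Lemma~\ref{lem:nec}($iii$) and $T_{mad}<T_\Delta$ give $e^{pT_{mad}}-1<\sqrt2$, and then $e^{pT_\Delta}pT_{mad}<2+\sqrt2$. This proves ($ii$).

For ($i$), by Lemma~\ref{lem:real}(a) it is enough to stabilize \eqref{eq:ref}. We combine passivity with a small-gain estimate of the type used for jitter in \cite{kao}.

\emph{Step 1: selection of the gains.} If $p_1$ is real, let $p_0=p$ and, for a small $\epsilon>0$,
$$
\Psi(s)=\frac{s}{s+\epsilon}\prod_{i\ge2}\frac{s-p_i}{s+\bar p_i}.
$$
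Otherwise, let $p_0=0$ and $\Psi(s)=\prod_{i\ge1}(s-p_i)/(s+\bar p_i)$. Let $(A_\varphi,B_\varphi,C_\varphi)$ be a minimal realization of $\varphi=1-\Psi$, which is real, stable, strictly proper, and of order $\nu$. Consider the system with state $\chi=(\zeta,x_\varphi)$ given by
\begin{equation}\label{eq:aux}
\begin{aligned}
&\dot\zeta=p_0\zeta,&&\zeta(s_k^+)=\zeta(s_k)-v(t_k)\\
&\dot x_\varphi=A_\varphi x_\varphi+B_\varphi v,&&v=\zeta+C_\varphi x_\varphi.
\end{aligned}
\end{equation}
The transfer function from an impulse in $\zeta$ to $v$ is $1/((s-p_0)\Psi(s))$. Its denominator in lowest terms is $s\prod_i(s-p_i)$, so \eqref{eq:aux} is observable and has the characteristic polynomial of $\bar A$. The pair $(\bar C,\bar A)$ is observable by Assumption~\ref{ass}. Observable single-output pairs with the same characteristic polynomial are similar. Hence, for suitable $L$ and $G$, \eqref{eq:ref} is \eqref{eq:aux} sampled at the instants $t_k$, up to a change of coordinates.

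On the imaginary axis $|\Psi|\le1$, so $\re\varphi\ge0$ and $|\varphi|\le2$. Let $B$ be the all-pass product in $\Psi$, and let $S$ be the sum of the real parts of its zeros. Then $|1-B(\mathrm{j}\omega)|\le2$, and telescoping the product gives $|1-B(\mathrm{j}\omega)|\le2S/(|\omega|-\Omega)$ for $|\omega|>\Omega$. Thus $|\omega||1-B(\mathrm{j}\omega)|\le2(S+\Omega)$ for all $\omega$. With $\mu=\Ent+\Omega$, it follows that
\begin{equation}\label{eq:g}
g\coloneqq\sup_\omega|\omega\varphi(\mathrm{j}\omega)|\le\begin{cases}2\mu+\epsilon&\text{if }p_1\text{ is real}\\4\mu&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 2: a nonnegative kernel.} Between jumps, $\dot v=p_0v+C_\varphi(\dot x_\varphi-p_0x_\varphi)$, and $v(s_k^+)=v(s_k)-v(t_k)$. The response of this scalar system at time $t$ to an impulse at time $s\le t$ is
$$
K(t,s)=e^{p_0(t-s)}\prod_{k\colon s\le t_k,\;s_k<t}\big(1-e^{-p_0\tau_k}\big)\ge0.
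$$
If $t-s\ge jT_\Delta+T_{mad}$, the product has at least $j$ factors, each at most $p_0T_{mad}$. Let $\kappa=p_0T_{mad}e^{p_0T_\Delta}\le1/10$ and $T'=T_\Delta+T_{mad}\le2T_\Delta$. Then $K(t,s)\le\bar K(t-s)$, where
$$
\bar K(r)=\sum_{j\ge0}\kappa^je^{p_0(r-jT_\Delta)}\mathbf 1_{[0,T']}(r-jT_\Delta).
$$
Let $Q=\int_0^{T'}e^{p_0r}dr$. On the support of the $j$-th term one has $1+p_0r\le(j+1)(1+p_0T')$. Hence
\begin{align*}
I_0&\coloneqq\int_0^\infty\bar K(r)dr=\frac{Q}{1-\kappa}\\
I_2&\coloneqq\int_0^\infty\bar K(r)(1+p_0r)^2dr\le Q(1+p_0T')^2\frac{1+\kappa}{(1-\kappa)^3}.
\end{align*}
If $p_0=0$, then $\sqrt{I_0I_2}=T'$, and \eqref{eq:g} gives $g\sqrt{I_0I_2}\le8\mu T_\Delta\le0.8$. If $p_0=p$, then $Q(1+pT')\le2T'e^{pT'}\le4T_\Delta e^{pT_\Delta}e^\kappa$. Both $e^\kappa$ and $\sqrt{1+\kappa}$ are at most $1/(1-\kappa)$, and the hypothesis reads $\mu T_\Delta e^{pT_\Delta}\le0.1-\kappa$. So
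$$
2\mu\sqrt{I_0I_2}\le\frac{8\mu T_\Delta e^{pT_\Delta}}{(1-\kappa)^4}\le\frac{0.8\,(1-10\kappa)}{(1-\kappa)^4}\le0.8.
$$
In both cases, with $\epsilon$ small enough, $g^2I_0I_2<1$.

\emph{Step 3: the energy estimate.} Let $\sigma$ be the response of $\varphi$ to $v$ from zero initial state. Write $v=v^0+v^1$, where
$$
v^1(t)=\int_0^tK(t,s)\big(\dot\sigma(s)-p_0\sigma(s)\big)ds.
$$
The term $v^0$ is due to $v(0)$ and to the free response of $\varphi$. Since $\bar K\in\mathcal{L}_1\cap\mathcal{L}_2$, it satisfies $\|v^0\|_2\le c|\chi(0)|$. From now on, norms and inner products are taken over an arbitrary interval $[0,T]$. Causality and Parseval's identity give
$$
\langle v,\sigma\rangle\ge0,\qquad\|\sigma\|_2\le2\|v\|_2,\qquad\|\dot\sigma\|_2\le g\|v\|_2.
$$
For $t>0$, let $\Gamma(t)=\int_0^tK(t,s)ds\in(0,I_0]$. Then $v^1=\phi-p_0\Gamma\sigma$, with
$$
\phi(t)=\int_0^tK(t,s)\big[\dot\sigma(s)+p_0(\sigma(t)-\sigma(s))\big]ds.
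$$
For fixed $r=t-s$, the bracket has $\mathcal{L}_2$ norm at most $(1+p_0r)\|\dot\sigma\|_2$ as a function of $t$. The Cauchy--Schwarz inequality with weight $K$ therefore gives $\int_0^T\phi^2/\Gamma\,dt\le I_2\|\dot\sigma\|_2^2$. Furthermore,
$$
2p_0v^1\sigma=\frac{2v^1(\phi-v^1)}{\Gamma}\le\frac{\phi^2-(v^1)^2}{\Gamma}.
$$
Integrating, and using $\langle v^1,\sigma\rangle\ge-\langle v^0,\sigma\rangle$ and $\Gamma\le I_0$, one gets
$$
\|v^1\|_2^2\le g^2I_0I_2\|v\|_2^2+4p_0I_0\|v^0\|_2\|v\|_2.
$$
Since $g^2I_0I_2<1$, this implies $\|v\|_2\le c|\chi(0)|$, uniformly in $T$. The same bound follows for $x_\varphi$ and for $\zeta=v-C_\varphi x_\varphi$.

No jump occurs during the time $T_s-T_{mad}$ that precedes each $t_k$, $k\ge1$. Hence $\sum_k|\chi(t_k)|^2\le c|\chi(0)|^2$. Let $W(\chi(0))$ be the supremum of this sum over all schedules. Then $|\chi|^2\le W(\chi)\le c|\chi|^2$ and $W(\chi(t_{k+1}))\le W(\chi(t_k))-|\chi(t_k)|^2$. So \eqref{eq:ref} is stable, and ($i$) follows.
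\end{proof}

\begin{remark}
Let $\mathcal{S}=\{(T_1,T_2)\in\mathbb{R}_{\ge0}^2\colon\Xi(T_1,T_2)\le1/10\}$. Dividing both arguments of $\Xi$ by $k\ge1$ divides its value by at least $k$. So, under the sector condition and for $\Delta\ge1$, the inclusion $(T_\Delta,T_{mad})\in\mathcal{S}$ is sufficient and $(T_\Delta,T_{mad})\in2700\,\mathcal{S}$ is necessary. The factor is not optimized, but it does not depend on the plant, its order, or $T_s$. Since $\Omega\le\Ent$ in this case, this is the law stated in Section I.
\end{remark}

\begin{remark}
All the limits above concern the architecture \eqref{eq:ctrl} with a ZOH. They do not apply to controllers that use a synchronized clock, time stamps, or resets triggered by receptions, such as those in \cite{feng,mirkin}. They show when no redesign of an LTI controller can succeed, so that the architecture has to change.
\end{remark}

\section{Numerical Example}
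We consider the batch reactor of \cite{nesic} with $T_s=0.01$\,s, as in \cite{merco}. Its unstable poles are $p_1\approx1.991$ and $p_2\approx0.0635$. With the eigenvectors normalized to have first entry one,
$$
C_u\approx\begin{bmatrix}1.102&1.126\\-0.102&-0.471\end{bmatrix}
$$
which is invertible. The plant is square and has no zero at the origin, so $\rank P_0=2$. By Theorem~\ref{th:exact}, a stabilizing controller exists for $T_{mad}<T_s$ exactly when
$$
T_{mad}<T^\star(\Delta)\coloneqq\min\Big\{T_s,\;\frac1{p}\ln\coth\frac{pT_\Delta}{2}\Big\}.
$$
Some rounded values are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$\Delta$&$\le230$&$250$&$300$&$400$&$500$\\\hline
$T^\star$ [ms]&$10$&$6.8$&$2.5$&$0.34$&$0.047$
\end{tabular}
\end{center}
For the standard controller of this benchmark, the conditions in \cite{merco} certify two successive dropouts. The table shows that the plant itself allows $230$ for every $T_{mad}<T_s$.

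Suppose next that only one linear combination of the two outputs is transmitted, so that $\ker C_u\ne\{0\}$. The solution of $c_1\lambda_i+c_{212}\lambda_i^{212}=1$, $i=1,2$, has $|c_1|+|c_{212}|\approx1-10^{-5}$. By Lemma~\ref{lem:nec}($i$), no controller \eqref{eq:ctrl} then tolerates $\Delta=211$, even without delay.

\section{Conclusion}
In this paper, we studied the best resiliency to jamming and to delays below one sampling period that an LTI controller with a ZOH can provide. Under Assumption~\ref{ass}, we characterized the plants for which every number of dropouts can be tolerated. We found the exact trade-off curve for real unstable poles under two rank conditions. For single-output plants with unstable poles in a sector and at least one dropout, we found the curve up to an absolute factor.

Our constructions give no bound on the order or the gains of the controller. Such bounds remain open, as do plants with imaginary-axis poles and a multi-output version of Theorem~\ref{th:law}.

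\end{document}
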